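# Multiple-Instance Regression under Arbitrary Selection: Exponential Hardness and Nearly Matching Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-instance regression, an observation is a bag of $L$ vectors in $\mathbb R^d$, and its label is a linear function of one unidentified member. With Gaussian bags and no noise, $d+1$ observations determine the coefficients, and under the usual selection rules a first moment estimates them. We ask whether the problem stays easy when the selection rule is unknown and arbitrary. We construct a deterministic rule under which statistical query algorithms have complexity $\exp(\Omega(\min\{d,L/\log^4L\}))$, even for rough prediction of the label. We also give an algorithm that recovers the coefficients exactly under every rule in time $d^{O(\log L)}\exp(O(L\log^4L))$. For any fixed $\epsilon>0$, a variant runs in time $\mathrm{poly}(d)\exp(O(L^{1+\epsilon}))$. These results determine the statistical query complexity up to logarithmic factors in the exponent. The main tool is a local form of Gaussian hypercontractivity, which shows that reweighting by a polynomial of nearly linear degree cannot open a gap among $L$ Gaussian points.

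## 1 Introduction

Many prediction problems attach a single label to a collection of feature vectors. A molecule is described by its conformations, a sentence by its tokens, and an image by its patches. Often one member of the collection produces the label, and the data do not record which one. Ray and Page (2001) formalized this as multiple-instance regression. Each observation is a bag of $L$ vectors in $\mathbb R^d$, and the label is a fixed linear function of one of them, called the primary instance.

The mechanism that picks the primary instance is rarely known. A conformation may be selected because of its affinity, which is the very quantity being regressed. It is therefore natural to ask whether the coefficients can be learned efficiently with no model of the selection, at least for independent Gaussian instances and noiseless labels. To our knowledge, this question was open in both directions. No superpolynomial lower bound was known for Gaussian bags. The generic algorithms are exhaustive search, which examines $L^d$ assignments, and linearization in the manner of Arora and Ge (2011), which uses $\binom{d+L}{L}$ unknowns.

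Multiple-instance learning began with the classification problem of Dietterich et al. (1997). Blum and Kalai (1998) reduced its independent-instance case to learning with one-sided noise, and Sabato and Tishby (2012) treated dependent instances. For regression, Ray and Page (2001) proved worst-case NP-hardness and proposed an alternating algorithm. Chauhan et al. (2024) proved hardness of approximation, together with generalization bounds for a randomly chosen primary instance. These hardness results use specially designed bags, so they do not apply to Gaussian data.

A related model appears in the theory of attention under the name single-location regression. Marion et al. (2025) and Duranthon et al. (2026) study it when a linear score reveals the relevant token. Robust regression is also close. Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) prove statistical query (SQ) lower bounds for list-decodable regression, where an adversary supplies the outlying covariates. Diakonikolas et al. (2026) prove lower bounds for contaminated responses, and Damian et al. (2024) do so for general single-index models. Our adversary cannot alter a covariate or invent a label. It can only choose among the $L$ true responses in the bag.

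This paper shows that this choice alone makes the problem exponentially hard for SQ algorithms, and it identifies the exponent. We construct a selection rule whose label is almost uncorrelated with every polynomial of the bag of degree up to order $L/\log^4L$. We then give a recovery algorithm for arbitrary rules whose exponent is also nearly linear in $L$. In particular, the problem is fixed-parameter tractable in the bag size.

The lower bound uses the hidden-direction framework of Diakonikolas et al. (2017). We handle singular laws by averaging over the direction, as in Diakonikolas et al. (2023), and obtain the hard instance by duality, as in Diakonikolas, Kane, Pittas and Zarifis (2021). The new part is the dual inequality. Its proof needs a dimension-free local estimate for polynomials, in the spirit of Kovrijkine's (2001) proof of the Logvinenko–Sereda theorem. We obtain that estimate from the Maurey–Pisier rotation argument; see Eskenazis and Ivanisvili (2020) for related Gaussian inequalities. The algorithm uses the integration-by-parts identity behind score matching (Hyvärinen, 2005) and ends with the alternating step of Ray and Page.

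Section 2 states the model. Section 3 describes the query model, the selection mechanism and the algorithm. Section 4 gives the results, and the supplementary material contains all proofs.

**Notation.** We write $[L]=\{1,\dots,L\}$ and $\ell=\log L$. The symbol $\gamma$ denotes the standard Gaussian measure or its density, $\|\cdot\|_p$ is the $L^p(\gamma)$ norm, and $|\cdot|$ is the Euclidean norm. The orthonormal Hermite polynomials are $h_\alpha$, of degree $|\alpha|$. The indicator vector of $A\subseteq[L]$ is $\mathbf 1_A$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Multiple-instance regression

### 2.1 The general formulation

A bag is a matrix $X\in\mathbb R^{L\times d}$ with independent rows $x_1,\dots,x_L\sim N(0,I_d)$. Its label is

$$y=\langle\beta,x_J\rangle, \tag{1}$$

where $\beta\neq0$ is unknown and $J\in[L]$ is not observed. The *selection rule* is the conditional law of $J$ given $X$. It is unknown, may depend on $\beta$, and is otherwise unrestricted. The learner receives independent copies of $(X,y)$.

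Arbitrary selection causes no statistical difficulty.

**Proposition 2.1 (Identifiability).** *Under every selection rule, $d+1$ observations determine $\beta$ almost surely.*

### 2.2 Examples of selection rules

**Example 1 (Attention-type selection).** Let $J$ be independent of $X$, or let it be drawn from a softmax of scores $\langle u,x_j\rangle$ with $u\perp\beta$. Then $\mathbb E[y\sum_jx_j]=\beta$, so an empirical average estimates $\beta$.

**Example 2 (Max pooling).** Let $J$ maximize $\langle\beta,x_j\rangle$. Although the selection now depends on the responses, Gaussian integration by parts again gives $\mathbb E[y\sum_jx_j]=\beta$.

**Example 3 (Targeted selection).** Let $J$ index the smallest response above an independent target $a$. The label is then close to $a$, but the overshoot still carries information about the bag. Our hard rule refines this example so that the overshoot is invisible to low-degree polynomials.

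## 3 Statistical queries, hidden selection and residual filtering

### 3.1 Statistical queries

An SQ algorithm (Kearns, 1998) adaptively submits measurable functions $\phi(X,y)\in[-1,1]$. An oracle of tolerance $\tau$ returns a number within $\tau$ of $\mathbb E\phi$. A query may depend on the whole bag, and computation between queries is unrestricted.

Let $q(d,L)$ be the least $q$ such that some algorithm, using $q$ queries of tolerance $1/q$, finds $b$ with $|b-\beta|\le1/2$ with probability at least $2/3$. It must do so for every unit vector $\beta$, every selection rule and every valid oracle.

### 3.2 Two-candidate selection

Let $z\sim N(0,I_L)$ represent the vector of responses $X\beta$. Split $[L]$ into sets $A$ and $B$, each of size at least $L/3$. For a small universal constant $c_1$, put

$$m=\lfloor c_1L/\ell^4\rfloor,\qquad M=8m,\qquad \pi(a)\propto\exp\{-M\,\mathrm{dist}(a,[-1,1])\}. \tag{2}$$

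Draw independent targets $a,a'$ from the density $\pi$. Define the overshoot

$$s_A(a,z)=\min\{z_j-a:\ j\in A,\ z_j\ge a\},$$

and let $J_A$ attain the minimum. If the set is empty, let $s_A=\infty$ and let $J_A$ be a fixed element of $A$. Define $s_B(a',z)$ and $J_B$ in the same way.

A kernel $w(z)=(w_1(z),\dots,w_L(z))$ of selection probabilities is *admissible* if

$$w_j(z)\le\mathbb P(j\in\{J_A,J_B\}\mid z)$$

almost everywhere. Any way of choosing between the two candidates is admissible.

A *test family* is a collection $(P_y)_{y\in\mathbb R}$ of polynomials on $\mathbb R^L$, with coefficients measurable in $y$, such that

$$\deg P_y\le m,\qquad \int P_y\,d\gamma=0,\qquad \|P_y\|_2\le1.$$

A label $y$ independent of $z$ would satisfy $\mathbb EP_y(z)=0$ for every test family. We want a label that is a coordinate of $z$ and almost has this property.

### 3.3 Residual filtering

The algorithm uses bags in which the current estimate fits no row. In such a bag, the primary instance must be an outlier in the direction of the estimation error. These bags occur with probability exponentially small in roughly $L$, and no selection rule can eliminate them.

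Fix an integer $k\ge1$. For suitable universal constants, set

$$T=(64kL^{1/k})^{1/2},\qquad K=CkL^{1+1/k},\qquad \omega=c/\sqrt K,\qquad N=\lceil CK\ell\rceil .$$

One *trial* consists of the following steps, each using fresh bags.

1. Read one label $y_0$, and set $b=0$.
2. Repeat the following round $N$ times.
   - Draw $\hat\delta$ uniformly from $\{2^i|y_0|:\ i\in\mathbb Z,\ |i|\le30\log_2L\}$.
   - Keep bags with $\min_j|y-\langle b,x_j\rangle|\ge T\hat\delta$, and take a uniformly random row from each.
   - Obtain a unit vector $u$ from these rows by Lemma S6.
   - Replace $b$ by $b+\omega\hat\delta u/2$.
3. From each iterate, including the initial one, run the alternating least-squares procedure of Lemma S7.
4. Accept a result if it fits some row of one further bag exactly.

Trials are repeated until a result is accepted.

## 4 Arbitrary selection: hardness and recovery

### 4.1 Hiding the primary instance

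**Theorem 4.1 (Hiding guarantee).** *For all sufficiently large $L$, there is a Borel map $j^\star:\mathbb R^L\to[L]$ such that the label $y=z_{j^\star(z)}$, with $z\sim N(0,I_L)$, satisfies:*

*(a) $|\mathbb EP_y(z)|\le2e^{-m}$ for every test family;*

*(b) $\mathbb P(|y-t|\le1/8)\le1/3$ for every $t\in\mathbb R$.*

Part (a) says that polynomials of degree $m$ see almost no dependence between the bag and any function of its label. Part (b) says that the label is not close to a constant.

### 4.2 A statistical query lower bound

For a unit vector $v$, let $\mathsf P_v$ be the law of $(X,y)$ in (1) with $\beta=v$ and $J=j^\star(Xv)$. The bag is exactly standard Gaussian, and the label is a deterministic function of it.

**Theorem 4.2 (Hardness of estimation and prediction).** *Let $L\ge C$, $d\ge C\log L$ and $\Lambda=\min\{d,L/\log^4L\}$. Draw $v$ uniformly from the unit sphere. There is an oracle for $\mathsf P_v$ of tolerance $e^{-c\Lambda}$ against which any algorithm making at most $e^{c\Lambda}$ queries achieves each of the following with probability at most $3e^{-c\Lambda}$:*

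*(a) finding $b$ with $|b-v|\le1/2$;*

*(b) finding a predictor $f$ with $\mathsf P_v(|y-f(X)|\le1/8)\ge1/2$.*

**Remark 4.1 (Scope of the lower bound).** The theorem is unconditional, but it concerns SQ algorithms only. Lattice methods solve some other noiseless problems that are hard for statistical queries (Zadik et al., 2022), and we do not rule them out here. Part (a) persists under any independent label noise, because a query can average over that noise. The rule $j^\star$ comes from a minimax argument, and we do not claim that it is efficiently computable.

### 4.3 Recovery under every selection rule

**Theorem 4.3 (Exact recovery).** *Let $L\ge2$ and $1\le k\le\lceil\log L\rceil$. For every $\beta\ne0$ and every selection rule, the algorithm of Section 3.3 returns $\beta$ with probability at least $0.9$. The number of bags and of real arithmetic operations is at most*

$$d^{O(k)}\exp\{O(k^2L^{1+1/k}\log^2L)\}.$$

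A constant $k$ gives a polynomial in $d$ whose degree does not depend on $L$. The choice $k=\lceil\log L\rceil$ gives $d^{O(\log L)}\exp(O(L\log^4L))$. Step 2 can also be carried out with statistical queries, so the two bounds can be compared in one model.

**Corollary 4.4 (Statistical query complexity).** *For $L\ge C$ and $C\log L\le d\le e^L$,*

$$c\min\{d,\ L/\log^4L\}\ \le\ \log q(d,L)\ \le\ C\min\{d\log L,\ L\log^4L\}.$$

# Supplementary material

Section S1 proves the hiding guarantee, Section S2 derives the query lower bound, and Section S3 proves the recovery results. Throughout, $L$ exceeds a sufficiently large universal constant. For the algorithm this loses nothing, since bags can be padded with fresh Gaussian rows.

## S1 Proofs for the hiding guarantee

### S1.1 Standard inequalities and two consequences

We use four published facts.

- **(F1)** A polynomial $R$ of degree at most $k$ satisfies $\|R\|_2\le3^k\|R\|_1$ in every dimension. This follows from Hölder's inequality and $\|R\|_4\le3^{k/2}\|R\|_2$ (O'Donnell, 2014).
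- **(F2)** A trigonometric polynomial $\varphi$ of degree at most $k$ satisfies $\int_0^{2\pi}|\varphi'|\le k\int_0^{2\pi}|\varphi|$ (Zygmund, 1959).
- **(F3)** A univariate polynomial $p$ of degree at most $k$ satisfies $\|p'\|_1\le C\sqrt k\,\|p\|_1$ (Freud, 1971; see also Eskenazis and Ivanisvili, 2020).
- **(F4)** Let $\mathcal W$ be compact and convex, and let $\mathcal P$ be convex. If $\Psi:\mathcal W\times\mathcal P\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_w\inf_P\Psi=\inf_P\max_w\Psi$ (Fan, 1953).

**Lemma S1 (Common shifts).** *Let $R$ be a polynomial on $\mathbb R^L$ of degree at most $k$, where $k\ge1$, and let $A\subseteq[L]$ be nonempty. Define $R_A$ by $\sum_{j\in A}\partial_j(R\gamma)=R_A\gamma$. Then $\deg R_A\le k+1$ and $\|R_A\|_1\le C\sqrt{Lk}\,\|R\|_1$.*

*Proof.* Let $t$ be the coordinate along $\mathbf 1_A/\sqrt{|A|}$. Then $R_A=\sqrt{|A|}\,(\partial_tR-tR)$. Fact (F3), applied on each line, bounds the first term. For the second term, (F1) gives

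$$\|tR\|_1\le\Big(4\sqrt k+3^k\big(\mathbb E\,t^2\mathbf 1\{|t|>4\sqrt k\}\big)^{1/2}\Big)\|R\|_1\le C\sqrt k\,\|R\|_1.\qquad\square$$

**Lemma S2 (Evaluation at a coordinate).** *If $\deg P_y\le k$ and $\|P_y\|_2\le1$ for all $y$, then $\mathbb E\sum_{j}P_{z_j}(z)^2\le L(k+1)$.*

*Proof.* Write $P_y(z)=\sum_{r\le k}h_r(z_j)P_{y,r}(z_{-j})$. By Cauchy–Schwarz, $\mathbb E[P_y(z)^2\mid z_j=y]\le\sum_{r\le k}h_r(y)^2$. Integrate over $y\sim\gamma$ and sum over $j$. $\square$

### S1.2 Low-degree polynomials cannot create gaps

Fact (F1) controls only events of probability $e^{-\Omega(k)}$. The next lemma reduces the exponent from $k$ to $\sigma k$ for events that are already unlikely at scale $\sigma$.

**Lemma S3 (Local hypercontractivity).** *Let $\deg R\le k$ and $0<\sigma\le1$. Suppose that $E\subseteq\mathbb R^L$ has probability at most $p$ under $N(\xi,\sigma^2I)$ for every $\xi\in\mathbb R^L$. Then*

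$$\int_E|R|\,d\gamma\le e^{5\sigma k}\sqrt p\,\|R\|_1 .$$

*Proof.* Let $z,u$ be independent standard Gaussian vectors, and put $\varphi(t)=R(z\cos t+u\sin t)$. This is a trigonometric polynomial of degree at most $k$. By rotation invariance of $(z,u)$, the law of $\varphi^{(r)}(t)$ does not depend on $t$. Hence (F2) gives

$$\mathbb E|\varphi^{(r)}(0)|\le k^r\|R\|_1.$$

For fixed $z$, the derivative $\varphi^{(r)}(0)$ is a polynomial in $u$ of degree at most $r$. Apply (F1) in $u$ to each term of the Taylor series of $\varphi$. For $t\ge0$, this gives

$$\mathbb E_z\big(\mathbb E_u\varphi(t)^2\big)^{1/2}\le\sum_{r\ge0}\frac{t^r3^rk^r}{r!}\|R\|_1=e^{3tk}\|R\|_1 .$$

Take $t=\arcsin\sigma$, so that $3t\le5\sigma$. Given $z$, the point $z\cos t+u\sin t$ lies in $E$ with probability at most $p$. Cauchy–Schwarz in $u$ completes the proof. $\square$

**Lemma S4 (Gap bound).** *Let $\deg R\le L/\ell^4$, let $|A|\ge L/3$, and let $I\subseteq[-3,3]$ be an interval of length $r\le1$. Then*

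$$\mathbb E\big[|R(z)|\,\mathbf 1\{z_j\notin I\text{ for all }j\in A\}\big]\le\kappa(r)\|R\|_1,\qquad \kappa(r)=\min\{1,Ce^{-cLr/\ell^2}\}.$$

*Proof.* We may assume $r\ge\ell^2/L$, since otherwise the claim holds by the choice of $C$. Let $I_i$ have the same left endpoint as $I$ and length $r_i=2^ir$. Let $n$ be the first index with $r_n\ge1/(100\ell^{3/2})$. Then $n\le2\ell$ and $I_n\subseteq[-3,4]$.

Let $N_i$ count the indices $j\in A$ with $z_j\in I_i$. For a universal $c_0>0$ we have $\mathbb EN_n\ge2c_0Lr_n$. Put

$$\varepsilon=\frac1{4\ell},\qquad \lambda_i=c_0(1-\varepsilon)^{n-i}Lr_i\ \ge\ \frac{c_0Lr_i}2 .$$

If $N_0=0$, then either $N_n<\lambda_n$ or, for some $i<n$, the event

$$E_i=\{N_i<\lambda_i,\ N_{i+1}\ge\lambda_{i+1}\}$$

occurs. By a Chernoff bound and (F1), the event $N_n<\lambda_n$ contributes at most

$$3^{L/\ell^4}e^{-c_0Lr_n/8}\|R\|_1\le e^{-cLr_n}\|R\|_1.$$

Now fix $i<n$ and set $\sigma=100\ell^{3/2}r_i\le1$. Consider a scalar $x\sim N(\xi,\sigma^2)$ with arbitrary mean. If $\mathrm{dist}(\xi,I_{i+1})>2\sigma\sqrt\ell$, then $\mathbb P(x\in I_{i+1})\le1/L$. Otherwise, the log-density of $x$ varies over $I_{i+1}$ by at most

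$$(2\sigma\sqrt\ell+2r_i)\,2r_i/\sigma^2\le\varepsilon/4.$$

In both cases,

$$\mathbb P(x\in I_i)\ge\tfrac12(1-\varepsilon/4)\{\mathbb P(x\in I_{i+1})-1/L\}.$$

Under any Gaussian law on $\mathbb R^L$ with covariance $\sigma^2I$, the means $e_i,e_{i+1}$ of $N_i,N_{i+1}$ therefore satisfy

$$e_i\ge\tfrac12(1-\varepsilon/4)(e_{i+1}-1).$$

Also $\varepsilon\lambda_{i+1}\ge4$, because $Lr\ge\ell^2$. There are two cases.

- If $e_{i+1}\le(1-\varepsilon/4)\lambda_{i+1}$, then a Chernoff bound gives $\mathbb P(N_{i+1}\ge\lambda_{i+1})\le e^{-c\varepsilon^2\lambda_i}$.
- Otherwise $e_i\ge\frac12(1-3\varepsilon/4)\lambda_{i+1}\ge(1+\varepsilon/4)\lambda_i$, and so $\mathbb P(N_i<\lambda_i)\le e^{-c\varepsilon^2\lambda_i}$.

Thus $E_i$ has probability at most $e^{-cLr_i/\ell^2}$, whatever the mean vector. By Lemma S3, it contributes at most

$$\exp\{500Lr_i/\ell^{5/2}-cLr_i/(2\ell^2)\}\,\|R\|_1\le e^{-cLr_i/(4\ell^2)}\|R\|_1 .$$

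Summing over $i$, and using $Lr/\ell^2\ge1$, proves the lemma. $\square$

### S1.3 The better of two candidates

**Proposition S5.** *If $c_1$ in (2) is small enough, then every test family satisfies*

$$\mathbb E\max\{P_y(z),P_{y'}(z)\}\ge-e^{-m},\qquad\text{where } y=z_{J_A},\ y'=z_{J_B}.$$

*Proof.* **Step 1: centering.** Put

$$Z=\int_{-2}^2\pi(t)\,dt,\qquad \bar P=Z^{-1}\int_{-2}^2P_t\,\pi(t)\,dt,\qquad Q_t=P_t-\bar P.$$

Since $\mathbb E\bar P(z)=0$, it suffices to prove the bound with $Q$ in place of $P$. We have $\|Q_t\|_2\le2$, $\int Q_t\,d\gamma=0$ and $\int_{-2}^2Q_t\,\pi(t)\,dt=0$. Define

$$S=\int_{-2}^2\|Q_t\|_1\,\pi(t)\,dt.$$

Write $s=s_A(a,z)$ and $s'=s_B(a',z)$. Let $G$ be the event that $s,s'\le1$ and $|y|,|y'|\le2$. It holds when both targets lie in $[-3/2,3/2]$ and both overshoots are at most $1/2$. Hence

$$\mathbb P(G^c)\le2e^{-M/2}+2e^{-cL}\le4e^{-4m}.$$

By Lemma S2 and Cauchy–Schwarz, the contribution of $G^c$ is at least $-4Le^{-2m}$.

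**Step 2: a change of variables.** Replace $(a,a',z)$ by

$$y=a+s,\qquad y'=a'+s',\qquad \zeta=z+s\mathbf 1_A+s'\mathbf 1_B .$$

This is the shift used in the Palm inversion formula for point processes. The overshoots depend only on the differences $z_j-a$ for $j\in A$ and $z_j-a'$ for $j\in B$. The map keeps these differences fixed and shifts $(a,a')$ by a function of them. On $\{s,s'<\infty\}$ it is therefore a bijection that preserves Lebesgue measure, and $s=s_A(y,\zeta)$, $s'=s_B(y',\zeta)$.

For a polynomial $R$ and fixed $(y,y',\zeta)$, let

$$\Phi_R(r,r')=\pi(y-r)\,\pi(y'-r')\,(R\gamma)(\zeta-r\mathbf 1_A-r'\mathbf 1_B).$$

The contribution of $G$ equals

$$\int_{[-2,2]^2}\int\mathbf 1\{s,s'\le1\}\max\{\Phi_{Q_y}(s,s'),\Phi_{Q_{y'}}(s,s')\}\,d\zeta\,dy\,dy'. \tag{S1}$$

**Step 3: removing the shifts.** We claim that for $\deg R\le m$ and $y,y'\in[-2,2]$,

$$\int\mathbf 1\{s,s'\le1\}\,|\Phi_R(s,s')-\Phi_R(0,0)|\,d\zeta\le\tfrac14\,\pi(y)\pi(y')\|R\|_1. \tag{S2}$$

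The difference inside the absolute value is

$$\int_0^s\partial_r\Phi_R(r,0)\,dr+\int_0^{s'}\partial_{r'}\Phi_R(0,r')\,dr'+\int_0^s\!\!\int_0^{s'}\partial_r\partial_{r'}\Phi_R(r,r')\,dr'\,dr .$$

Since $|\pi'|\le M\pi$ almost everywhere,

$$|\partial_r\Phi_R(r,0)|\le e^{Mr}\pi(y)\pi(y')\,\big[(M|R|+|R_A|)\gamma\big](\zeta-r\mathbf 1_A).$$

When $r<s$, the vector $\zeta-r\mathbf 1_A$ has no $A$-coordinate in $[y-r,y]$. Put $D=M+C\sqrt{L(m+1)}$. For each fixed $r\le1$, Lemmas S1 and S4 give

$$\int\mathbf 1\{r<s\}\,|\partial_r\Phi_R(r,0)|\,d\zeta\le De^{Mr}\kappa(r)\,\pi(y)\pi(y')\|R\|_1.$$

The second term is symmetric. The mixed derivative involves $R$, $R_A$, $R_B$ and $(R_A)_B$, all of degree at most $m+2\le L/\ell^4$. Both gaps are present in this term. The same argument therefore gives the factor $D^2e^{M(r+r')}\min\{\kappa(r),\kappa(r')\}$ in place of $De^{Mr}\kappa(r)$.

Use $\kappa\le\sqrt\kappa$, and bound the minimum by the geometric mean. The left side of (S2) is then at most $(2\theta+\theta^2)\pi(y)\pi(y')\|R\|_1$, where

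$$\theta=D\int_0^1e^{Mr}\sqrt{\kappa(r)}\,dr\le C\sqrt{Lm}\;\frac{\ell^2}{L}\le C\sqrt{c_1}.$$

Here we used $M=o(L/\ell^2)$. Choosing $c_1$ so that $\theta\le1/10$ proves (S2).

**Step 4: independent candidates.** By (S2), replacing $\Phi(s,s')$ by $\Phi(0,0)$ in (S1) costs at most $2\cdot\frac14ZS=ZS/2$. Dropping the indicator then costs at most $e^{-cL}$, by Cauchy–Schwarz. What remains is

$$\int_{[-2,2]^2}\pi(y)\pi(y')\int\max\{Q_y,Q_{y'}\}\,d\gamma\,dy\,dy'\ \ge\ Z\int_{-2}^2\pi(y)\int\max\{Q_y,0\}\,d\gamma\,dy=\frac{ZS}2 .$$

The inequality is Jensen's inequality in $y'$, and the equality uses $\int Q_y\,d\gamma=0$. This gain covers the cost of removing the shifts. The total is at least $-4Le^{-2m}-e^{-cL}\ge-e^{-m}$. $\square$

### S1.4 Completion of the proof

*Proof of Theorem 4.1.* The admissible kernels form a convex, weakly compact subset of $L^2(\gamma;\mathbb R^L)$. By Lemma S2, the bilinear form

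$$\Psi(w,P)=\mathbb E\sum_jw_j(z)P_{z_j}(z)$$

is weakly continuous in $w$. Choosing the better candidate is admissible, so Proposition S5 gives $\max_w\Psi(w,P)\ge-e^{-m}$ for each test family. By (F4), a single admissible $w$ satisfies this bound for all test families. Since $-P$ is also a test family, $|\Psi(w,P)|\le e^{-m}$ for all $P$.

Fix a Borel version of $w$, and define

$$\mu_\alpha(y)=\gamma(y)\sum_j\mathbb E[w_j(z)h_\alpha(z)\mid z_j=y].$$

Then $\mu_0$ is the density of the label. Optimizing $P_y$ separately for each $y$ gives

$$\sup_P\Psi(w,P)=\int\Big(\sum_{1\le|\alpha|\le m}\mu_\alpha(y)^2\Big)^{1/2}dy. \tag{S3}$$

We have $\pi\le1/2$, and each overshoot exceeds $1/50$ with probability $o(1)$. By admissibility, every interval of length $1/4$ therefore has label probability at most $\frac14+\frac1{50}+o(1)\le0.3$.

It remains to remove the randomness in $w$. Let $U_n(z)$ be the fractional part of $n\sum_iz_i$. Let $j_n(z)$ be the index $j$ for which

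$$\sum_{i<j}w_i(z)\le U_n(z)<\sum_{i\le j}w_i(z).$$

On each hyperplane $\{z_j=y\}$, we have $\int F\,\mathbf 1\{U_n<W\}\to\int FW$ for integrable $F$ and measurable $W$ with values in $[0,1]$. For constant $W$, and hence for simple $W$, this follows from the Riemann–Lebesgue lemma. The general case follows by taking $F\ge0$ and squeezing $W$ between simple functions.

Thus each coefficient $\mu_\alpha(y)$ of the rule $j_n$ converges pointwise to that of $w$. These coefficients are dominated by the integrable function $\gamma(y)\sum_j\mathbb E[|h_\alpha(z)|\mid z_j=y]$. Hence the right side of (S3) converges, and the label densities converge in $L^1$. Take $j^\star=j_n$ for a large $n$. $\square$

## S2 Proof of the statistical query lower bound

*Proof of Theorem 4.2.* Let $\mathsf P_0$ be the law under which $X$ and $y$ are independent and have the same marginals as under $\mathsf P_v$. It does not depend on $v$. We first show that every query $\phi$ satisfies

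$$\mathbb E_v\big|\mathsf P_v\phi-\mathsf P_0\phi\big|\le e^{-3c\Lambda}. \tag{S4}$$

Let $\epsilon(v)$ be the sign of the difference. It suffices to bound the total variation norm of the signed measure $\Xi=\mathbb E_v[\epsilon(v)(\mathsf P_v-\mathsf P_0)]$. This norm is the supremum of $\Xi\psi$ over continuous $\psi$ with $|\psi|\le1$. For such a function and $0<\rho<1$, put

$$\psi_\rho(X,y)=\mathbb E_{X'}\psi(\rho X+\sqrt{1-\rho^2}X',y),$$

where $X'$ is an independent Gaussian bag. Since $\psi_\rho\to\psi$ pointwise as $\rho\uparrow1$, it suffices to bound $\Xi\psi_\rho$ uniformly in $\rho$.

Let $\mu_\alpha$ be the coefficients of the rule $j^\star$, and put $H_k(y;z)=\sum_{|\alpha|=k}\mu_\alpha(y)h_\alpha(z)$. Lemma S2, applied to $H_k/\|H_k\|_2$, gives

$$\int\|H_k(y;\cdot)\|_2\,dy\le\sqrt{L(k+1)}.$$

For fixed $y$, Mehler's formula shows that the Hermite series of $z\mapsto\mathbb E[\psi_\rho(X,y)\mid Xv=z]$ converges pointwise. Its degree-$k$ term has norm at most $\rho^k$. Lemma S2 therefore permits termwise integration against the law of $(z,y)$, which gives

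$$\mathsf P_v\psi_\rho-\mathsf P_0\psi_\rho=\sum_{k\ge1}\rho^k\int\mathbb E_X[\psi(X,y)H_k(y;Xv)]\,dy.$$

By (S3) and Theorem 4.1(a), the terms with $k\le m$ sum to at most $2e^{-m}$ in absolute value.

For the other terms, let $t=\langle v,v'\rangle$, where $v,v'$ are independent uniform directions. The identity

$$\mathbb E_X[H_k(y;Xv)H_k(y;Xv')]=t^k\|H_k(y;\cdot)\|_2^2$$

implies

$$\big\|\mathbb E_v[\epsilon(v)H_k(y;Xv)]\big\|_2\le(\mathbb E|t|^k)^{1/2}\|H_k(y;\cdot)\|_2.$$

Their total contribution to $\Xi\psi_\rho$ is thus at most

$$\sum_{k>m}\sqrt{L(k+1)\,\mathbb E|t|^k}\le\Big(L\,\mathbb E\sum_{k>m}(k+1)^3|t|^k\Big)^{1/2}.$$

On $|t|\le1/2$, the inner sum is at most $Cm^32^{-m}$. On $|t|>1/2$, it is at most $96(1-t^2)^{-4}$, while $t$ has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Hence

$$|\Xi\psi_\rho|\le2e^{-m}+C\sqrt L\,\big(m^32^{-m}+\sqrt d\,(3/4)^{d/2}\big)^{1/2}.$$

Since $d\ge C\log L$, this proves (S4).

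Let the oracle return $\mathsf P_0\phi$ whenever that answer is within tolerance, and $\mathsf P_v\phi$ otherwise. Fix the algorithm's randomness, and consider the run in which every answer is $\mathsf P_0\phi$. Its queries and output do not depend on $v$. By (S4), Markov's inequality and a union bound, the actual run differs from it with probability at most $e^{-c\Lambda}$.

A fixed vector is within $1/2$ of $v$ with probability at most $e^{-cd}$, which proves (a). For a fixed predictor $f$, Theorem 4.1(b) gives $\mathsf P_0(|y-f(X)|\le1/8)\le1/3$. By (S4), the corresponding probability under $\mathsf P_v$ reaches $1/2$ for at most a $6e^{-3c\Lambda}$ fraction of directions. This proves (b). $\square$

## S3 Proofs for the recovery results

### S3.1 Identifiability

*Proof of Proposition 2.1.* Fix two index sequences $j,j'\in[L]^{d+1}$, and consider the equations

$$\langle b,x^{(i)}_{j_i}\rangle=\langle\beta,x^{(i)}_{j'_i}\rangle,\qquad i\le d+1.$$

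If $j=j'$, they almost surely force $b=\beta$. If $j_i\ne j_i'$ for some $i$, the other $d$ equations determine $b$ from the other bags, and the $i$-th equation then fails almost surely. There are finitely many pairs $(j,j')$, so these conclusions hold simultaneously, whichever indices the rule selects. $\square$

### S3.2 Finding a correlated direction

**Lemma S6.** *Let $K\ge\max\{k,2\}$. Suppose that $\nu$ has density $f\le e^K$ with respect to $\gamma$ on $\mathbb R^d$, and that $\mathbb E_\nu\langle v,x\rangle^{2k}\ge(64k)^k$ for an unknown unit vector $v$. With $(dK)^{O(k)}$ samples and operations, one can output a unit vector $u$ that satisfies $\langle u,v\rangle\ge c/\sqrt K$ with probability at least $K^{-O(k)}$.*

*Proof.* Replace each sample $x$ by $(x+g)/\sqrt2$, with $g$ an independent standard Gaussian vector. The new law has density $F(x)=\mathbb E_gf((x+g)/\sqrt2)\le e^K$ with respect to $\gamma$. By Jensen's inequality, it satisfies $\mathbb E\langle v,x\rangle^{2k}\ge(32k)^k$.

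The score

$$\nabla\log F(x)=\mathbb E_g[g\,f((x+g)/\sqrt2)]/F(x)$$

is the mean of a law whose density with respect to $\gamma$ is at most $e^K/F(x)$. The squared norm of a mean is at most twice the relative entropy to $\gamma$. Therefore

$$|\nabla\log F(x)|^2\le2\{K-\log F(x)\}.$$

Under the new law, $\mathbb P(\log F<-t)\le e^{-t}$. It follows that $\mathbb E|\nabla\log F|^{4k}\le(CK)^{2k}$. The bound $F\le e^K$ also gives $\mathbb E|x|^{4k}\le\{C(d+K)\}^{2k}$. For every polynomial $p$, integration by parts gives

$$\mathbb E[\langle\nabla\log F(x)-x,\nabla p(x)\rangle+\Delta p(x)]=0.$$

Take $n=(dK)^{Ck}$ smoothed samples $x_i$, write $\hat{\mathbb E}$ for the average over $i$, and put $R=C\sqrt K$. Find vectors $u_1,\dots,u_n$ such that

$$\hat{\mathbb E}|u_i|^{4k}\le R^{4k},\qquad \big|\hat{\mathbb E}[\langle u_i-x_i,\nabla p(x_i)\rangle+\Delta p(x_i)]\big|\le d^{-k} \tag{S5}$$

for every monomial $p$ of degree $2k$. By the Markov and Chebyshev inequalities, the following hold with probability at least $1/2$:

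- The choice $u_i=\nabla\log F(x_i)$ satisfies (S5) with a factor of two to spare.
- All empirical moments of degree $2k$ are within $d^{-k}$ of their means.

The constraints are convex, so on this event the ellipsoid method finds a solution in time $(dK)^{O(k)}$.

Consider any solution. The coefficients of $p(x)=\langle v,x\rangle^{2k}$ have absolute sum at most $d^k$. Put $t_i=\langle v,x_i\rangle$ and $a=(\hat{\mathbb E}t_i^{2k})^{1/(2k)}$. Then $a^{2k}\ge(32k)^k-1$, so $a^2\ge8k$. By (S5),

$$2k\,\hat{\mathbb E}[t_i^{2k-1}\langle u_i,v\rangle]\ge2ka^{2k}-2k(2k-1)a^{2k-2}-1\ge ka^{2k}.$$

Hölder's inequality now gives $\hat{\mathbb E}\langle u_i,v\rangle^{2k}\ge(a/2)^{2k}\ge1$.

The indices with $|\langle u_i,v\rangle|\le|u_i|/(2R)$ contribute at most $1/4$ to this average. If the other indices form a fraction $\eta$, they contribute at most $\sqrt\eta\,R^{2k}$. Hence $\eta\ge R^{-4k}/2$. Output $\pm u_i/|u_i|$, with a uniformly random sign and a uniformly random index among those with $u_i\ne0$. $\square$

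### S3.3 Exact recovery from a warm start

**Lemma S7.** *Suppose $|b-\beta|\le L^{-20}|\beta|$. In each round, take $n=CdL$ fresh bags, choose in each bag the row $\hat J$ that minimizes $|y-\langle b,x_j\rangle|$, and replace $b$ by the least-squares fit of $y$ on $x_{\hat J}$. After $O(\log(dL))$ rounds, $b=\beta$ with probability at least $1/2$.*

*Proof.* Rescale so that $|\beta|=1$. For a unit vector $u$, we have $\mathbb P(\min_j|\langle u,x_j\rangle|<1/(4L))\le1/5$. On $n$ bags, membership in these events is determined by $2nL$ hyperplanes in $u$, so the class has VC dimension $O(d\log L)$. With probability $1-e^{-cn}$, for every $u$, at least half the bags therefore have $\min_j|\langle u,x_j\rangle|\ge1/(4L)$. The Gram matrix of the chosen rows is then at least $nI/(32L^2)$.

Suppose $|b-\beta|\le\delta\le1$. Put

$$W=\max_j|\langle\beta-b,x_j\rangle|,\qquad \Gamma=\min_{i\ne j}|\langle\beta,x_i-x_j\rangle|.$$

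The error $e=y-\langle\beta,x_{\hat J}\rangle$ satisfies $|e|\le2W$, and it vanishes unless $\Gamma\le2W$. Moreover,

$$\mathbb P(\Gamma\le2W)\le\mathbb P(\Gamma\le2\sqrt\delta)+\mathbb P(W>\sqrt\delta)\le2L^2\sqrt\delta.$$

Since $\mathbb EW^4\le3L\delta^4$, Cauchy–Schwarz gives $\mathbb Ee^2\le10L^{3/2}\delta^{9/4}$.

The squared error of the new fit is at most $32L^2$ times the empirical mean of $e^2$. By Markov's inequality, the new error exceeds $\delta/2$ with probability at most $CL^{7/2}\delta^{1/4}+e^{-cn}$. Apply this with $\delta=2^{-t}L^{-20}$ in round $t$. Over $O(\log(dL))$ rounds, the failure probabilities sum to less than $1/4$. At that point $2nL^2\sqrt\delta\le1/4$. With probability at least $3/4$, every error $e$ in the next round vanishes, and the fit equals $\beta$. $\square$

### S3.4 The recovery theorem

*Proof of Theorem 4.3.* The algorithm is scale equivariant, so assume $|\beta|=1$. With probability at least $1/2$, we have $L^{-2}\le|y_0|\le L$.

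Consider a round of Step 2 in which $\delta=|\beta-b|\in[L^{-20},1]$, and put $v=(\beta-b)/\delta$. With probability at least $c/\ell$, the guess satisfies $\delta\le\hat\delta<2\delta$. Assume that it does.

We first bound the probability that a bag is kept. Suppose that the projections of all rows onto $\mathrm{span}(\beta,b)$ lie within $\delta/4$ of $(2T+2)v$. Since $|b|\le2$, for all $i,j$ we then have

$$\langle\beta,x_i\rangle-\langle b,x_j\rangle=\delta\langle v,x_i\rangle+\langle b,x_i-x_j\rangle\ge\delta(2T+\tfrac74)-\delta\ge T\hat\delta.$$

Such a bag is kept whichever row is selected. The span has dimension at most two, so this event has probability at least

$$\big(c\,\delta^2e^{-(2T+3)^2/2}\big)^L\ge e^{-K},$$

where we used $kL^{1/k}\ge\ell$.

A random row of a kept bag therefore has density at most $e^K$ with respect to $\gamma$. In every kept bag,

$$|\langle v,x_J\rangle|=|y-\langle b,x_J\rangle|/\delta\ge T.$$

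The random row thus satisfies $\mathbb E\langle v,x\rangle^{2k}\ge T^{2k}/L=(64k)^k$, and Lemma S6 applies.

Give each round a budget of $e^K(dK)^{O(k)}$ bags and operations, and leave $b$ unchanged if it produces no vector. Conditionally on the past, the round finds $u$ with $\langle u,v\rangle\ge\omega$ with probability at least $K^{-O(k)}$. The step length lies in $[\omega\delta/2,\omega\delta]$, so the squared error shrinks to at most $(1-3\omega^2/4)\delta^2$.

After at most $N$ consecutive successful rounds, some iterate is within $L^{-20}$ of $\beta$. By Lemma S7, a trial therefore produces $\beta$ with probability at least $K^{-O(kN)}$.

Step 4 always accepts $\beta$. It almost surely rejects any $b\ne\beta$, because every difference $\langle\beta,x_i\rangle-\langle b,x_j\rangle$ is then a nondegenerate Gaussian. Hence

$$K^{O(kN)}=\exp\{O(k^2L^{1+1/k}\ell^2)\}$$

trials suffice, which gives the stated cost. $\square$

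### S3.5 The statistical query upper bound

*Proof of Corollary 4.4.* The lower bound is Theorem 4.2(a). For the upper bound, let $|\beta|=1$ and define

$$V(b)=\mathbb P\big(\min_j|y-\langle b,x_j\rangle|\le L^{-4}\big).$$

If $|b-\beta|\le L^{-5}$, then Chebyshev's inequality and a union bound give $V(b)\ge1-1/L$. If $|b-\beta|\ge1/L$, each of the $L^2$ differences $\langle\beta,x_i\rangle-\langle b,x_j\rangle$ has standard deviation at least $1/L$, so $V(b)\le1/L$. One query separates these cases. Testing an $L^{-5}$-net of the sphere gives $q(d,L)\le L^{O(d)}$.

For the other bound, run Step 2 with $k=\lceil\ell\rceil$ and $y_0=1$, and test each iterate using $V$. It remains to simulate Lemma S6 with queries.

Estimate all moments of degree $2k$ of the smoothed law to within $d^{-k}$. The random row and the added Gaussian are averaged inside the query. Since the filter has probability at least $e^{-K}$, truncating at $|x|\le(dK)^C$ shows that tolerance $e^{-K}(dK)^{-O(k)}$ suffices.

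Now choose any points $(x_i,u_i)_{i\le n}$ that satisfy (S5) and whose empirical moments of degree $2k$ in the $x_i$ are within $2d^{-k}$ of these estimates. Such points exist, because a true sample and its scores qualify with positive probability. They satisfy $a^{2k}\ge(32k)^k-3\ge(8k)^k$, so the rest of the proof of Lemma S6 is unchanged.

The number of queries and the inverse tolerance are both $d^{O(\ell)}\exp(O(L\ell^4))$. For $d\le e^L$, this is $\exp(O(L\ell^4))$. $\square$

## References

- Arora, S. and Ge, R. (2011). New algorithms for learning in presence of errors. *ICALP*.
- Blum, A. and Kalai, A. (1998). A note on learning from multiple-instance examples. *Machine Learning* 30.
- Chauhan, K., Saket, R., Applebaum, L., Badanidiyuru, A., Giri, C. and Raghuveer, A. (2024). Generalization and learnability in multiple instance regression. *UAI*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
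- Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. *NeurIPS*.
- Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
- Diakonikolas, I., Kane, D. M., Ren, L. and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dietterich, T. G., Lathrop, R. H. and Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence* 89.
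- Duranthon, O., Marion, P., Boyer, C., Loureiro, B. and Zdeborová, L. (2026). Statistical advantage of softmax attention: insights from single-location regression. *ICLR*.
- Eskenazis, A. and Ivanisvili, P. (2020). Dimension independent Bernstein–Markov inequalities in Gauss space. *J. Approx. Theory* 253.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- Freud, G. (1971). On an inequality of Markov type. *Soviet Math. Dokl.* 12.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129.
- Marion, P., Berthier, R., Biau, G. and Boyer, C. (2025). Attention layers provably solve single-location regression. *ICLR*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
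- Ray, S. and Page, D. (2001). Multiple instance regression. *ICML*.
- Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. *JMLR* 13.
- Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
- Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
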